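# Sign Reuse as Momentum: Tight Convergence Bounds for Sign-Prioritized Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uplink packet loss limits the accuracy of wireless federated learning (FL). In the sign-prioritized FL (SP-FL) method of Yue et al., gradient signs and moduli travel in separate packets, and a lost modulus is replaced by that of the previous global update. The existing guarantee covers a single step, depends on the uncontrolled replacement vector, and contains a heterogeneity term that does not decrease with the number $K$ of devices. We show that sign reuse acts as a momentum term, and derive a one-step inequality from which the replacement vector cancels. It yields convergence bounds over the whole run, including under adaptive resource allocation. For equal links, the error floor is of order $1/K$. For large $K$ and unquantized moduli, the bound on this floor is tight within a factor of 6. At small learning rates and with lossy moduli the factor becomes $e/2$, and it becomes 1 when half of the gradients arrive in full. We also determine the exact mean-square stability threshold. Finally, two changes at the server remove the floor and give the rate $O(1/\sqrt{KN}+1/N)$ after $N$ iterations.

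## I. Introduction

In wireless FL, a parameter server (PS) trains a model from gradients that devices upload over fading channels. Power and bandwidth are scarce, so some uploads fail. A convergence bound is then needed both to certify the training and to decide how the resources should be spent.

One line of work allocates resources against such a bound. Packet errors were included in the analysis in [2]. In [3], unequal outage probabilities were shown to bias the model, and [4] protects quantization bits according to their significance. A second line replaces missing updates by earlier ones, either global or device-specific [5]–[7]. Fast rates without an error floor are available when devices transmit gradient differences [8].

Sign-based methods [9] shorten the packets, but sign votes are biased on heterogeneous data [10]. A recent counterexample shows that majority voting retains a floor even with exact local gradients [11]. In centralized training, the Grams optimizer [12] combines the current gradient sign with the modulus of a momentum vector. Its descent analysis uses the signs of the gradient of the objective itself, which heterogeneous devices cannot supply.

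The closest work is that of Yue et al. [1], who introduced SP-FL. Their Theorem 1 bounds the expected change of the loss in one step, and we know of no stronger result for this method. That bound cannot be summed into a convergence guarantee without controlling the replacement vector. Moreover, at the learning rate $\eta=1/L$ used in [1], it certifies no descent once $\|\nabla F\|^2\le2\epsilon^2$, where $\epsilon$ measures heterogeneity. This remains so for perfect links and arbitrarily many devices. Generic results on biased gradients [13] do not close the gap, because they take a bound on the bias as an input.

This paper analyzes the feedback between consecutive updates. Its contributions are the following.

- **Convergence.** We sharpen the one-step bound of [1] and eliminate the replacement vector from it. Suppose that signs arrive with probability $q$, and that the accompanying modulus then arrives with probability $p$. For fixed $p,q$ and $L\eta\le1$, unmodified SP-FL satisfies, as $K$ grows,
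$$
\frac1N\sum_{n<N}\mathbb E\|\nabla F(\mathbf w_n)\|^2\le\big(1+O(K^{-1/2})\big)\left[\frac{2\Delta}{p\eta N}+\big((1-p)^2+pL\eta\big)\frac{(1-pq)\epsilon^2+\delta^2}{pqK}\right].\tag{1}
$$
Here $\Delta$ is the initial loss gap and $\delta^2$ is the quantization variance. Unequal and adaptively chosen links are also treated.

- **Tightness.** We match the heterogeneity floor in (1) from below, in one case with the exact constant. We also give a necessary and sufficient condition for mean-square stability.

- **Removal of the floor.** Averaging past updates before taking their modulus, together with a reweighting of the devices, gives convergence to stationarity with linear speedup. The packets are unchanged. The resulting power allocation has a closed form, and the bandwidth allocation is convex.

Several tools are borrowed. Adding a kinetic term to the loss is classical for the heavy-ball method [14], and staleness was interpreted as momentum in [15]. Retaining the negative squared update in the descent inequality follows [16]. Our examples add skewed linear terms to a common loss, as in [11]. The new point is that this type of potential tolerates arbitrary sign votes and yields a nearly exact floor.

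Section II fixes the model, and Section III states the convergence results. Section IV applies them to resource allocation, Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, while $|\cdot|$ and $\odot$ are the entrywise modulus and product. $\mathbb E_n$ denotes expectation given everything before the quantization and transmission of iteration $n$. For a random sequence, $\|\mathbf x\|_N^2\triangleq\frac1N\sum_{n=0}^{N-1}\mathbb E\|\mathbf x_n\|^2$. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

## II. System Model and Aggregation Strategy

### A. Federated Learning Model

Device $k\in\{1,\dots,K\}$ holds a differentiable loss $F_k:\mathbb R^l\to\mathbb R$, and $F=\frac1K\sum_kF_k$. In iteration $n\ge0$, the PS broadcasts $\mathbf w_n$ without error. Write $\mathbf g_{k,n}=\nabla F_k(\mathbf w_n)$ and $\mathbf g_n=\nabla F(\mathbf w_n)$. The update and the performance measure are
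$$
\mathbf w_{n+1}=\mathbf w_n-\eta\hat{\mathbf g}_n,\qquad \mathcal G_N\triangleq\|\mathbf g\|_N^2,\tag{2}
$$
where $\hat{\mathbf g}_n$ is the aggregate formed at the PS.

### B. Gradient Quantization Model

The sign packet contains the sign vector $\mathbf s_{k,n}\in\{\pm1\}^l$ of $\mathbf g_{k,n}$, with zero encoded as $+1$. The modulus packet contains a random vector $\mathcal Q_{k,n}$ such that
$$
\mathbb E_n\mathcal Q_{k,n}=|\mathbf g_{k,n}|,\qquad \mathbb E_n\big\|\mathcal Q_{k,n}-|\mathbf g_{k,n}|\big\|^2\le\delta_{k,n}^2.\tag{3}
$$
The stochastic quantizer of [1] has these properties. The moduli are called *exact* if $\delta_{k,n}=0$.

### C. Sign-Prioritized Transmission and Aggregation

Let $C_{k,n}$ and $V_{k,n}$ indicate reception of the sign packet and the modulus packet. Conditionally on the past, define
$$
q_{k,n}=\Pr(C_{k,n}=1),\qquad p_{k,n}=\Pr(V_{k,n}=1\mid C_{k,n}=1),\qquad r_{k,n}=p_{k,n}q_{k,n}>0.
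$$
Given the past, different devices are independent, and quantization is independent of the channels. The analysis in [1] also treats the two packets of one device as independent. Our definition of $p_{k,n}$ includes that case as well as common fading.

The PS computes
$$
\hat{\mathbf g}_n=\sum_{k=1}^K\omega_{k,n}\frac{C_{k,n}}{q_{k,n}}\,\mathbf s_{k,n}\odot\big(V_{k,n}\mathcal Q_{k,n}+(1-V_{k,n})\bar{\mathbf g}_n\big),\tag{4}
$$
with weights $\omega_{k,n}>0$ and a compensation vector $\bar{\mathbf g}_n\ge\mathbf 0$. These quantities and the link probabilities may depend on the past and on the current gradients. Unless stated otherwise,
$$
\bar{\mathbf g}_n=|\mathbf v_n|,\qquad \mathbf v_{n+1}=(1-\mu)\mathbf v_n+\mu\hat{\mathbf g}_n,\qquad \mathbf v_0=\mathbf 0,\qquad\mu\in(0,1].\tag{5}
$$

By *original SP-FL* we mean $\omega_{k,n}=1/K$ and $\mu=1$. This is the default rule of [1]: the compensation is the modulus of the last global gradient available to the PS, $\bar{\mathbf g}_n=|\hat{\mathbf g}_{n-1}|$, with $\hat{\mathbf g}_{-1}=\mathbf 0$.

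## III. Convergence Analysis of SP-FL

### A. Assumptions and Preliminary Lemma

The first two assumptions are those of [1]. The third is needed only for statements about several iterations.

**Assumption 1.** For all $k,\mathbf w,\mathbf w'$,
$$F_k(\mathbf w')\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf w'-\mathbf w\rangle+\tfrac L2\|\mathbf w'-\mathbf w\|^2.$$

**Assumption 2.** $\|\mathbf g_{k,n}-\mathbf g_n\|\le\epsilon_{k,n}$.

**Assumption 3.** $F(\mathbf w_0)-\inf F\le\Delta$ for some $\Delta\in(0,\infty)$.

Put $\bar p_n=\sum_k\omega_{k,n}p_{k,n}$ and $\pi_{k,n}=\omega_{k,n}p_{k,n}/\bar p_n$. Omitting $n$ inside the sums, define
$$
\begin{aligned}
\rho_n&=\sum_k\omega_k(1-p_k), &\kappa_n&=\sum_k\omega_k^2(1-p_k)\Big(\frac1{q_k}-1+p_k\Big),\\
a_n&=\sum_k\pi_k^2\frac{1-r_k}{r_k}, &\nu_n&=\sum_k\pi_k^2\frac{(1-r_k)\epsilon_k^2+\delta_k^2}{r_k},\qquad b_n=\sum_k\Big|\pi_k-\frac1K\Big|\epsilon_k.
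\end{aligned}\tag{6}
$$
The pair $\rho_n,\kappa_n$ describes the mean and the variance of the compensation. The pair $a_n,\nu_n$ describes the noise in the delivered gradients, and $b_n$ is the bias caused by unequal weighting.

Below, $\kappa$ and $a$ are constant upper bounds on $\kappa_n$ and $a_n$. The constants $\nu$ and $b^2$ are upper bounds on $\frac1N\sum_{n<N}\mathbb E\nu_n$ and $\frac1N\sum_{n<N}\mathbb Eb_n^2$.

We speak of *equal links* if $\omega_{k,n}=1/K$ and $p_{k,n},q_{k,n},\epsilon_{k,n},\delta_{k,n}$ equal constants $p,q,\epsilon,\delta$. With $r=pq$ and $\rho=1-p$, we then take
$$
b=0,\qquad \kappa=\frac{\rho(1/q-\rho)}K,\qquad a=\frac{1-r}{rK},\qquad \nu=\frac{(1-r)\epsilon^2+\delta^2}{rK}.\tag{7}
$$

Finally, let
$$
\begin{aligned}
\mathbf m_{k,n}&=p_{k,n}\mathbf g_{k,n}+(1-p_{k,n})\mathbf s_{k,n}\odot\bar{\mathbf g}_n, &\mathbf m_n&=\sum_k\omega_{k,n}\mathbf m_{k,n},\\
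M_{k,n}&=\frac{p_{k,n}(\|\mathbf g_{k,n}\|^2+\delta_{k,n}^2)+(1-p_{k,n})\|\bar{\mathbf g}_n\|^2}{q_{k,n}}, &S_n&=\sum_k\omega_{k,n}^2\big(M_{k,n}-\|\mathbf m_{k,n}\|^2\big).
\end{aligned}\tag{8}
$$

**Lemma 1.** For any compensation vector, $\mathbb E_n\hat{\mathbf g}_n=\mathbf m_n$ and $\mathbb E_n\|\hat{\mathbf g}_n-\mathbf m_n\|^2\le S_n$. Furthermore,
$$
\|\mathbf m_n-\bar p_n\mathbf g_n\|\le\bar p_nb_n+\rho_n\|\bar{\mathbf g}_n\|,\tag{9}
$$
$$
S_n\le\sigma_n^2+\kappa_n\|\bar{\mathbf g}_n\|^2,\qquad \sigma_n\triangleq\bar p_n\big(\sqrt{a_n}\|\mathbf g_n\|+\sqrt{\nu_n}\big).\tag{10}
$$

*Proof:* Drop the index $n$. Before weighting, the $k$th summand in (4) has mean $\mathbf m_k$ and second moment at most $M_k$. Independence gives the first two claims.

Since $\sum_k\pi_k=1$ and $\sum_k(\mathbf g_k-\mathbf g)=\mathbf 0$,
$$\sum_k\pi_k\mathbf g_k-\mathbf g=\sum_k(\pi_k-1/K)(\mathbf g_k-\mathbf g).$$
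Together with $\|\mathbf s_k\odot\bar{\mathbf g}\|=\|\bar{\mathbf g}\|$, this proves (9). Next,
$$
M_k-\|\mathbf m_k\|^2=p_k^2\frac{(1-r_k)\|\mathbf g_k\|^2+\delta_k^2}{r_k}+(1-p_k)\Big(\frac1{q_k}-1+p_k\Big)\|\bar{\mathbf g}\|^2-2p_k(1-p_k)\langle|\mathbf g_k|,\bar{\mathbf g}\rangle.
$$
The last term is nonpositive. Substituting $\|\mathbf g_k\|\le\|\mathbf g\|+\epsilon_k$ and applying Cauchy–Schwarz to the cross terms gives (10). ∎

### B. One-Step Convergence Behavior

For $\omega_{k,n}=1/K$, [1, Theorem 1] states that $\mathbb E_nF(\mathbf w_{n+1})-F(\mathbf w_n)\le R_n^0$, where
$$
R_n^0=\frac\eta2\Big[-\|\mathbf g_n\|^2+\frac1K\sum_k\big(2\|\mathbf m_{k,n}-\mathbf g_{k,n}\|^2+2\epsilon_{k,n}^2-\|\mathbf m_{k,n}\|^2+L\eta M_{k,n}\big)\Big].\tag{11}
$$
Expanding the squares recovers the expression printed there. Since $M_{k,n}\ge\|\mathbf m_{k,n}\|^2$, the choice $L\eta=1$ with $\epsilon_{k,n}=\epsilon$ gives $R_n^0\ge\frac\eta2(2\epsilon^2-\|\mathbf g_n\|^2)$.

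**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For any compensation vector,
$$\mathbb E_nF(\mathbf w_{n+1})-F(\mathbf w_n)\le R_n\triangleq-\eta\langle\mathbf g_n,\mathbf m_n\rangle+\tfrac{L\eta^2}2\big(\|\mathbf m_n\|^2+S_n\big).$$
If $\omega_{k,n}=1/K$, then
$$
R_n\le R_n^0-\frac\eta{2K}\sum_k\|\mathbf m_{k,n}-2\mathbf g_{k,n}+\mathbf g_n\|^2-\frac{(K-1)L\eta^2}2S_n.\tag{12}
$$

(b) Let the compensation follow (5). Choose $p>0$ and $\lambda\ge0$ with $\lambda+pL\eta\le1$, and set
$$
\xi=pL\eta,\qquad T=\xi+\mu\lambda,\qquad \Phi_n=F(\mathbf w_n)+\frac{\eta\lambda}{2p\mu}\|\mathbf v_n\|^2.\tag{13}
$$
Suppose that $T\kappa_n\le\lambda$ and that $\gamma_n\in[0,1]$ satisfies
$$
\rho_n^2\le(1-\gamma_n)(\lambda-T\kappa_n).\tag{14}
$$
Then, with $d_n=|\bar p_n-p|\,\|\mathbf g_n\|+\bar p_nb_n$,
$$
\mathbb E_n\Phi_{n+1}-\Phi_n\le-\frac{p\eta}2\|\mathbf g_n\|^2+\frac\eta{2p}\Big(T\sigma_n^2+\frac{d_n^2}{\gamma_n}\Big).\tag{15}
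$$

*Proof:* See Appendix A. ∎

**Remark 1.** Part (a) shows that the moment bound is never worse than (11). The main step is part (b), whose right-hand side contains neither the signs nor the compensation vector. For original SP-FL with equal links,
$$\mathbf m_n=p\mathbf g_n+\boldsymbol\theta_n\odot\hat{\mathbf g}_{n-1},$$
where the entries of $\boldsymbol\theta_n$ lie in $[-\rho,\rho]$. This is a heavy-ball recursion whose momentum coefficients are set by the sign votes. A wrong vote can only spend kinetic energy accumulated in earlier steps, and $\Phi_n$ records that energy.

### C. Convergence Over the Training Run

Assumptions 1–3 are in force from now on.

**Theorem 2.** Suppose that $\bar p_n=p\in(0,1]$ and $\rho_n\le\rho=1-p$ for all $n$, and that $\mu\kappa<1$. For $\gamma\in[0,1)$, put
$$\varrho=\frac{\rho^2}{1-\gamma},\qquad \xi=pL\eta,\qquad T=\frac{\xi+\mu\varrho}{1-\mu\kappa}.$$
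If $\xi+\varrho+T\kappa\le1$ and $Ta<1$, then
$$
\mathcal G_N\le\frac1{(1-\sqrt{Ta})^2}\Big(\frac{2\Delta}{p\eta N}+T\nu+\frac{b^2}\gamma\Big).\tag{16}
$$
In particular, original SP-FL with equal links, $Kr\ge1$ and $L\eta\le1$ satisfies
$$
\mathcal G_N\le\frac1{(1-\kappa)(1-\sqrt a)^2}\Big(\frac{2\Delta}{p\eta N}+(\rho^2+pL\eta)\nu\Big).\tag{17}
$$

*Proof:* See Appendix B. ∎

Inserting (7) into (17) gives (1). In [1], the resources are reallocated in every iteration, so $\bar p_n$ need not be constant. The next result allows this.

**Corollary 1.** Run original SP-FL with $L\eta\le1$. Under any adaptive allocation for which $\bar p_n\ge\frac12$ and $K^{-2}\sum_k(1/q_{k,n}-\frac34)\le\frac1{30}$ in every iteration,
$$
\mathcal G_N\le\frac{11\Delta}{\eta N}+16\nu+36b^2.\tag{18}
$$

For $K=20$, the condition on the sign packets holds whenever all $q_{k,n}\ge0.71$.

Two contributions to the floor persist as $\eta\to0$, namely the compensation noise and the bias $b$. The PS can remove both.

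**Corollary 2.** Let $p>0$ be at most the harmonic mean of $p_{1,n},\dots,p_{K,n}$ in every iteration. Put $\xi_0=\min\{p/2,\ p/(8\kappa),\ 1/(16a)\}$, and choose
$$\omega_{k,n}=\frac p{Kp_{k,n}},\qquad \mu=pL\eta=\min\Big\{\xi_0,\sqrt{\frac{L\Delta}{2\nu N}}\Big\}.$$
Then
$$
\mathcal G_N\le23\sqrt{\frac{L\Delta\nu}N}+\frac{8L\Delta}{\xi_0N}.\tag{19}
$$

Both corollaries are proved in Appendix B.

**Remark 2.** If the $r_{k,n}$ are bounded away from zero and $\epsilon_{k,n},\delta_{k,n}$ are bounded, then $\nu=O(1/K)$. The leading term in (19) is that of unbiased stochastic gradient descent with variance $\nu$ [17], although (4) is still biased. Inverse-probability weighting is standard; see, e.g., [7]. It removes $b$, while the averaging in (5) removes the compensation floor. The PS stores only one extra vector.

### D. Tightness and Stability

Consider original SP-FL with equal links, exact moduli, $\epsilon>0$ and $r<1$. Let $\mathcal E_K$ be the supremum of $\limsup_N\mathcal G_N$ over all dimensions, losses and initial points satisfying Assumptions 1–3. Define
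$$
r'=\min\{r,1-r\},\qquad j=\Big\lfloor\frac1{2r'}+\frac12\Big\rfloor,\qquad c(r)=4jr'(1-r')^{2j-1}.\tag{20}
$$

**Theorem 3.** We have $c(r)\ge2/e$ and $c(1/2)=1$. Fix $p$ and $q$, and let $\nu$ be as in (7).

(a) If $p<1$, then for all large $K$ there are convex losses with the following property. Started at a minimizer of $F$, SP-FL satisfies almost surely
$$F(\mathbf w_n)\to\infty,\qquad \lim_n\|\mathbf g_n\|^2=(1-o_K(1))\,c(r)\rho^2\nu.$$
This holds for every nonincreasing, nonsummable sequence of learning rates, including constant ones.

(b) For every fixed $L\eta\in(0,1]$, with $\xi=pL\eta$,
$$
\max\Big\{c(r)\rho^2,\frac{\rho^2+\xi}6\Big\}\le\liminf_{K\to\infty}\frac{\mathcal E_K}\nu\le\limsup_{K\to\infty}\frac{\mathcal E_K}\nu\le\rho^2+\xi.\tag{21}
$$

*Proof:* See Appendix C. ∎

**Remark 3.** For $p<1$ and $\eta\to0$, the two ends of (21) differ by a factor of at most $e/2<1.36$. For $r=1/2$ they coincide. Part (a) allows $q=1$, so modulus losses alone can drive the loss to infinity. In this example $F$ is bounded below, whereas the individual $F_k$ are not.

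The bias term in (18) and some restriction on a fluctuating $\bar p_n$ are also necessary.

**Proposition 1.** Let $l=1$, $\omega_{k,n}=1/K$ and $\epsilon_{k,n}=\epsilon$, with exact moduli.

(a) Let the link probabilities be constant in time. Put $p=\frac1K\sum_kp_k$ and $b=\frac\epsilon{Kp}\sum_k|p_k-p|$. If $0<G<b/4-\epsilon/(Kp)$, there are convex losses for which $|g_n|\to G$ almost surely under every compensation rule with $\sup_n\mathbb E\bar g_n^2<\infty$.

(b) Let $20$ divide $K$, let $q_{k,n}=1$, and let the common value of $p_{k,n}$ cycle through $1,\,0.1,\,0.1$. For every $\eta$, there are convex losses and an initial point for which original SP-FL has $\mathcal G_N\ge\epsilon^2/800$ for all $N$. Here $b=0$ and $\nu=O(\epsilon^2/K)$.

*Proof:* See Appendix D. ∎

Stability is decided by the single quantity $\Lambda_n\triangleq\rho_n^2+\kappa_n$.

**Theorem 4.** Consider original SP-FL.

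(a) Suppose that $\Lambda_n\le\Lambda<1$, $q_{k,n}\ge q_0>0$, $\epsilon_{k,n}\le\epsilon$ and $\delta_{k,n}\le\delta$. Put $p_0=1-\sqrt\Lambda$. If $L\eta\le q_0p_0^3/4$, then under any such adaptive allocation,
$$
\mathcal G_N\le\frac{4\Delta}{p_0\eta N}+\frac{11\epsilon^2}{q_0p_0^4}+\delta^2.\tag{22}
$$

(b) Suppose that the link probabilities are constant in time and $\Lambda_n\ge1$. Take $F_k(w)=Lw^2/2$ for all $k$, exact moduli and $w_0\ne0$. Then $\mathcal G_N$ grows exponentially for every $\eta>0$.

*Proof:* See Appendix E. ∎

**Remark 4.** In [1], the factor $1/q_{k,n}$ in an upper bound is taken as evidence that sign losses cause divergence. Theorem 4 locates the transition to mean-square instability. For equal links, $\Lambda_n<1$ is equivalent to
$$
q>\frac{1-p}{K-(K-1)(1-p)^2}.\tag{23}
$$

## IV. Resource Allocation From the Convergence Bound

Let $\alpha_k$ be the share of device $k$'s power given to its sign packet, and let $\beta_k$ be its share of the bandwidth. In the Rayleigh model of [1], a packet is decoded when a unit-mean exponential gain exceeds a threshold. The thresholds are $H_k^s(\beta_k)/\alpha_k$ for the sign and $H_k^v(\beta_k)/(1-\alpha_k)$ for the modulus. Both $H_k^s$ and $H_k^v$ have the form $c_1\beta(2^{c_2/\beta}-1)$ with $c_1,c_2>0$.

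With the weights of Corollary 2, $\pi_{k,n}=1/K$. Minimizing $\nu_n$, which controls the leading term of (19), is therefore equivalent to
$$
\min_{\boldsymbol\alpha,\boldsymbol\beta}\ \sum_k\frac{\epsilon_{k,n}^2+\delta_{k,n}^2}{r_k(\alpha_k,\beta_k)}\qquad\text{subject to}\quad0<\alpha_k<1,\quad\beta_k>0,\quad\sum_k\beta_k\le1.\tag{24}
$$

### A. Transmit Power Allocation

**Lemma 2.** If the two packets fade independently, an optimal split is
$$\alpha_k^*=\frac{\sqrt{H_k^s}}{\sqrt{H_k^s}+\sqrt{H_k^v}},\qquad-\ln r_k=\big(\sqrt{H_k^s}+\sqrt{H_k^v}\big)^2.$$
If they see the same gain, an optimal split is
$$\alpha_k^*=\frac{H_k^s}{H_k^s+H_k^v},\qquad-\ln r_k=H_k^s+H_k^v.$$

*Proof:* In the first case, $-\ln r_k$ is the sum of the two thresholds, and Cauchy–Schwarz gives its minimum. In the second case it is their maximum, which is smallest when they are equal. ∎

### B. Bandwidth Allocation

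**Lemma 3.** After substituting either split, problem (24) is convex in $\boldsymbol\beta$.

*Proof:* The function
$$\beta(2^{c_2/\beta}-1)=\sum_{i\ge1}\frac{(c_2\ln2)^i}{i!}\beta^{1-i}$$
is a sum of log-convex functions. Sums and positive powers preserve log-convexity. Hence $-\ln r_k$ is log-convex and thus convex, and so is its exponential $1/r_k$. ∎

No alternating optimization is needed for (24). Under common fading, the optimal split makes the two packets succeed or fail together. The leading worst-case term thus gives the sign packet no extra protection. This does not exclude gains from such protection on particular data, such as those reported in [1].

## V. Numerical Evaluation of the Bounds

Table I evaluates (16) with $\gamma=0$ and $N\to\infty$ for original SP-FL with equal links, exact moduli and $L\eta=1$. The entries are values of the formula, rounded up; no training experiments were run.

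**Table I. Squared-gradient level certified by each bound, in units of $\epsilon^2$**

| $p$ | $q$ | Descent threshold of (11), any $K$ | Floor in (16), $K=20$ | Floor in (16), $K=200$ |
|---|---|---|---|---|
| 0.8 | 0.95 | at least 2 | 0.018 | 0.0015 |
| 0.5 | 1 | at least 2 | 0.059 | 0.0043 |

## VI. Conclusion

Treating sign reuse as momentum turns the one-step analysis of SP-FL into guarantees for the whole run. For equal links and exact moduli, the worst-case floor of the original method has order $((1-p)^2+pL\eta)(1-pq)\epsilon^2/(pqK)$. Its stability threshold is $\rho^2+\kappa=1$, and two changes at the PS remove the floor.

The matching lower bounds on the floor are asymptotic in $K$ and do not address the quantization term. They concern SP-FL itself, and do not constrain methods that send gradient differences or keep per-device memory [6]–[8]. We have not determined the exact constant for $pq\ne1/2$.

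## Appendix A: Proof of Theorem 1

We omit the index $n$ where no confusion can arise.

*Part (a).* Averaging Assumption 1 over $k$ and applying Lemma 1 gives the bound $R_n$. Now let $\omega_k=1/K$. By polarization,
$$-2\langle\mathbf g,\mathbf m\rangle=-\|\mathbf g\|^2+\frac1K\sum_k\big(\|\mathbf m_k-\mathbf g\|^2-\|\mathbf m_k\|^2\big).$$
The parallelogram law and Assumption 2 give
$$\|\mathbf m_k-\mathbf g\|^2\le2\|\mathbf m_k-\mathbf g_k\|^2+2\epsilon_k^2-\|\mathbf m_k-2\mathbf g_k+\mathbf g\|^2.$$
Finally,
$$\frac1K\sum_kM_k=KS+\frac1K\sum_k\|\mathbf m_k\|^2\ge KS+\|\mathbf m\|^2.$$
Substituting these three relations into $R_n$ proves (12).

*Part (b).* Multiplying the first bound of part (a) by $2p/\eta$ and completing the square gives
$$
\frac{2p}\eta\big(\mathbb E_nF(\mathbf w_{n+1})-F(\mathbf w_n)\big)\le-p^2\|\mathbf g\|^2+\|\mathbf m-p\mathbf g\|^2-(1-\xi)\|\mathbf m\|^2+\xi S.\tag{25}
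$$
By (5), Lemma 1 and convexity,
$$\mathbb E_n\|\mathbf v_{n+1}\|^2\le\|(1-\mu)\mathbf v+\mu\mathbf m\|^2+\mu^2S\le\|\mathbf v\|^2+\mu\big(\|\mathbf m\|^2-\|\mathbf v\|^2+\mu S\big).$$
Add $\lambda/\mu$ times this inequality to (25). The coefficient of $\|\mathbf m\|^2$ becomes $\lambda+\xi-1\le0$, and that of $S$ becomes $T$. By (9), $\|\mathbf m-p\mathbf g\|\le d_n+\rho_n\|\mathbf v\|$. Using (10) as well,
$$
\frac{2p}\eta(\mathbb E_n\Phi_{n+1}-\Phi_n)\le-p^2\|\mathbf g\|^2+T\sigma_n^2+(d_n+\rho_n\|\mathbf v\|)^2-(\lambda-T\kappa_n)\|\mathbf v\|^2.
$$
Condition (14) and Cauchy–Schwarz, with weights $\gamma_n$ and $1-\gamma_n$, give
$$(d_n+\rho_n\|\mathbf v\|)^2\le d_n^2/\gamma_n+(\lambda-T\kappa_n)\|\mathbf v\|^2.$$
With our conventions, this also holds for $\gamma_n\in\{0,1\}$. The terms in $\mathbf v$ cancel, and (15) follows. ∎

## Appendix B: Proofs of Theorem 2 and Its Corollaries

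Assumptions 1 and 3 imply $\|\mathbf g_n\|^2\le2L(F(\mathbf w_n)-\inf F)$. Together with Lemma 1, this shows by induction that all expectations below are finite. Since $\mathbf v_0=\mathbf 0$, we also have $\Phi_0-\mathbb E\Phi_N\le\Delta$.

*Theorem 2.* Take $\lambda=\varrho+T\kappa$ and $\gamma_n=\gamma$. Then $T=\xi+\mu\lambda$ and $\lambda+\xi\le1$. Moreover, $\lambda-T\kappa_n\ge\varrho$, so (14) holds, and $d_n=pb_n$.

Let $X=\sqrt{\mathcal G_N}$. Summing (15) and applying Minkowski's inequality to $\sigma_n$ yields
$$X^2\le\frac{2\Delta}{p\eta N}+\frac{b^2}\gamma+\big(\sqrt{Ta}\,X+\sqrt{T\nu}\big)^2.$$
By the triangle inequality in $\mathbb R^2$,
$$X\le\sqrt{Ta}\,X+\Big(\frac{2\Delta}{p\eta N}+\frac{b^2}\gamma+T\nu\Big)^{1/2},$$
which is (16).

For (17), take $\mu=1$ and $\gamma=0$. The condition $Kr\ge1$ gives $a<1$ and $\kappa\le p\rho$. Hence
$$\xi+\rho^2+\kappa\le p+\rho^2+p\rho=1.$$
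It follows that $\xi+\rho^2+T\kappa=T\le1$, so (16) applies and implies (17). ∎

*Corollary 1.* For $t\in[0,1]$ and $q\in(0,1]$,
$$t(1/q-t)=t(1/q-1)+t(1-t)\le1/q-3/4.$$
Hence $\kappa_n\le1/30$ and $\bar p_n^2a_n\le1/30$.

In Theorem 1(b), take $p=2/3$ and $\lambda=1/3$. Then $T\le1$ and $\lambda-T\kappa_n\ge3/10$. Since $\rho_n=1-\bar p_n\in[0,\frac12]$, the value $\gamma_n=1-\frac{10}3\rho_n^2$ satisfies (14). On this interval,
$$(\tfrac13-\rho_n)^2\le\tfrac16\gamma_n,\qquad(1-\rho_n)^2\le\tfrac32\gamma_n.$$
In each case the left side minus the right side is convex in $\rho_n$, so it suffices to check the endpoints. Using $(x+y)^2\le\frac32x^2+3y^2$ for $d_n$, and $(x+y)^2\le2x^2+2y^2$ for $\sigma_n$, we obtain
$$d_n^2/\gamma_n\le\tfrac14\|\mathbf g_n\|^2+\tfrac92b_n^2,\qquad T\sigma_n^2\le\tfrac1{15}\|\mathbf g_n\|^2+2\nu_n.$$
Since $\frac49-\frac14-\frac1{15}>\frac18$, summing (15) gives
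$$\tfrac18\mathcal G_N\le\frac{4\Delta}{3\eta N}+2\nu+\tfrac92b^2.$$
This proves (18). ∎

*Corollary 2.* The weights give $\bar p_n=p$, $b_n=0$ and
$$\rho_n=p\Big(\frac1K\sum_k\frac1{p_{k,n}}-1\Big)\le1-p.$$
Apply Theorem 2 with $\gamma=0$ and $\mu=\xi\le\xi_0$. Since $\mu\kappa\le1/8$, we have $T\le4\xi$. Consequently $Ta\le1/4$, and
$$\xi+\rho^2+T\kappa\le p/2+(1-p)+p/2=1.$$
Thus $\mathcal G_N\le8L\Delta/(\xi N)+16\xi\nu$. Inserting the chosen $\xi$ and using $16\sqrt2<23$ gives (19). ∎

## Appendix C: Proof of Theorem 3

*Preliminaries.* Split (4) as $\hat{\mathbf g}_n=\mathbf x_n+\mathbf y_n$, where $\mathbf x_n$ contains the delivered moduli and $\mathbf y_n$ the compensated ones. For original SP-FL, independence gives
$$
\mathbb E_n\|\mathbf y_n-\mathbb E_n\mathbf y_n\|^2=\kappa_n\|\hat{\mathbf g}_{n-1}\|^2,\qquad\mathbb E_n\|\mathbf y_n\|^2\le\Lambda_n\|\hat{\mathbf g}_{n-1}\|^2.\tag{26}
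$$
If $\mathbf x_n$ is uniformly bounded and $\Lambda_n\le\Lambda<1$, Minkowski's inequality therefore yields $\sup_n\mathbb E\|\hat{\mathbf g}_n\|^2<\infty$.

We use the martingale strong law [18, Theorem 2.18] in the following form. If $e_n$ are martingale differences with $\sup_n\mathbb Ee_n^2<\infty$, then $\frac1N\sum_{n<N}e_n\to0$ almost surely.

Let $\phi_G$ be the Huber function defined by $\phi_G(0)=0$ and $\phi_G'(t)=\max\{-G,\min\{Lt,G\}\}$.

*Step 1: The constant $c(r)$.* Definition (20) gives $\frac1{2j+1}<r'\le\frac1{2j-1}$, so $jr'\le1$. Let $Z$ be binomial with parameters $(j,r)$, and put $D=\mathbb E|Z-jr|$. Replacing $Z$ by $j-Z$ if necessary, only the value $0$ lies below the mean $jr'$. Hence
$$
D=2jr'(1-r')^j\le2jr,\qquad c(r)=\frac{D^2}{jr(1-r)}.\tag{27}
$$
The function $4jt(1-t)^{2j-1}$ is log-concave in $t$, so it suffices to bound it at the endpoints of $[\frac1{2j+1},\min\{\frac1{2j-1},\frac12\}]$.

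At the left endpoint it equals $2(1+\frac1{2j})^{-2j}\ge2/e$. For $j=1$, the right endpoint gives $c(1/2)=1$. For $j\ge2$, put $i=2j-1\ge3$. The value at the right endpoint is $2(1+1/i)(1-1/i)^i$. This is at least $2/e$, because
$$\ln(1+1/i)\ge\frac1{i+1}\ge\frac1{2(i-1)},\qquad i\ln(1-1/i)\ge-1-\frac1{2(i-1)}.$$

*Step 2: The losses for part (a).* Put $j'=\lfloor\sqrt K\rfloor$. Take $K$ so large that $K>2(j+j')$ and $\rho^2+\kappa<1$, and let $l=K$. Let $\mathbf z_1,\dots,\mathbf z_K$ be the cyclic shifts of a vector with

- $j$ entries equal to $-h$,
- $j'$ entries equal to $-2jh/j'$,
- $K-j-j'$ entries equal to $3jh/(K-j-j')$.

Then $\sum_k\mathbf z_k=\mathbf 0$, and every entry has modulus at least $2jh/K$. Choose $h>0$ so that
$$\|\mathbf z_k\|^2=jh^2\Big(1+\frac{4j}{j'}+\frac{9j}{K-j-j'}\Big)=\epsilon^2.$$
Thus $h^2=(1-o_K(1))\epsilon^2/j$. Define
$$
\theta=\rho\Big(1-\frac{2(j+j')}K\Big),\quad\theta'=\frac\theta{1+2j/K},\quad A=\Big(1-\frac{2j}K\Big)\frac{hD}{Kq},\quad G=\Big(1-\frac1K\Big)\frac{\theta'A}p,
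$$
and set
$$F_k(\mathbf w)=\sum_{i=1}^K\phi_G(w_i)+\langle\mathbf z_k,\mathbf w\rangle,\qquad\mathbf w_0=\mathbf 0.$$
These losses are convex and satisfy Assumptions 1–3, and $\mathbf w_0$ minimizes $F$. By (27), $G<2jh/K$. Hence $\mathbf s_{k,n}$ always equals the sign vector of $\mathbf z_k$.

*Step 3: A persistent drift.* Fix a coordinate, and let $u_n,m_n,g_n$ be the corresponding entries of $\hat{\mathbf g}_n,\mathbf m_n,\mathbf g_n$. Then
$$
m_n=pg_n+\theta|u_{n-1}|\ge-pG+\theta|u_{n-1}|.\tag{28}
$$
Let $J$ be the set of $j$ devices with entry $-h$ from the first group. Put
$$Z_n=\sum_{k\in J}C_{k,n}V_{k,n},\qquad Y_n=\sum_{k\in J}C_{k,n}(1-V_{k,n}).$$
Let $\psi_n=1$ if $Z_n\le jr$ and $\psi_n=-1$ otherwise. Write $\zeta=\mathbb E\psi_n$, which does not depend on $n$. Then
$$\operatorname{Cov}(\psi_n,Z_n)=-D,\qquad|\operatorname{Cov}(\psi_n,Y_n)|\le2\mathbb EY_n\le2jq.$$
The devices in $J$ contribute $-\big((h-g_n)Z_n+|u_{n-1}|Y_n\big)/(Kq)$ to $u_n$. The other contributions are conditionally independent of $\psi_n$. Since $h-g_n\ge(1-2j/K)h$,
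$$
\mathbb E_n[\psi_nu_n]\ge\zeta m_n+A-\frac{2j}K|u_{n-1}|.\tag{29}
$$

Let $\bar m_N=\frac1N\sum_{n<N}m_n$ and $U_N=\frac1N\sum_{n<N}|u_{n-1}|$. The second moments of $u_n$ are bounded by (26). Thus $u_N/N\to0$ almost surely, and the strong law applies to $u_n-m_n$ and to $\psi_nu_n-\mathbb E_n[\psi_nu_n]$.

Average (28) and (29), and use $|u_n|\ge\psi_nu_n$. Almost surely, as $N\to\infty$,
$$\bar m_N\ge-pG+\theta U_N,\qquad\Big(1+\frac{2j}K\Big)U_N\ge\zeta\bar m_N+A-o(1).$$
Eliminating $U_N$ gives
$$(1-\theta'\zeta)\bar m_N\ge\theta'A-pG-o(1).$$
Both $1-\theta'\zeta$ and $\theta'A-pG$ are positive. Hence there are a constant $c_0>0$ and an almost surely finite $c_1\ge0$ such that
$$\sum_{n<N}(u_n-c_0)\ge-c_1\qquad\text{for all }N.$$

The learning rate has played no role so far. For nonincreasing $\eta_n$, summation by parts gives
$$\sum_{n<N}\eta_nu_n\ge c_0\sum_{n<N}\eta_n-c_1\eta_0.$$
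If $\sum_n\eta_n=\infty$, every coordinate of $\mathbf w_n$ therefore tends to $-\infty$. Consequently $F(\mathbf w_n)\to\infty$, and by (27),
$$\|\mathbf g_n\|^2\to KG^2=(1-o_K(1))\frac{\rho^2\epsilon^2D^2}{jKr^2}=(1-o_K(1))\,c(r)\rho^2\nu.$$
This proves (a). By bounded convergence, $\mathcal G_N$ has the same limit.

*Step 4: Part (b).* The upper bound follows from (17). Step 3 gives the lower bound $c(r)\rho^2$, which is trivial for $p=1$.

For the remaining bound, keep the vectors $\mathbf z_k$ and take
$$F_k(\mathbf w)=\tfrac L2\|\mathbf w\|^2+\langle\mathbf z_k,\mathbf w\rangle,\qquad\mathbf w_0=\mathbf 0.$$
Write $X=\|\mathbf g\|_N$ and $U=\|\hat{\mathbf g}\|_N$, and note that $\|\mathbf v\|_N\le U$. Since $\sum_k\|\mathbf g_{k,n}\|^2\ge K\epsilon^2$, we have $\mathbb E_n\|\mathbf x_n-\mathbb E_n\mathbf x_n\|^2\ge p^2\nu$. By (26),
$$U\ge\|\hat{\mathbf g}-\mathbf m\|_N\ge p\sqrt\nu-\sqrt\kappa\,U,\qquad\text{so}\qquad U\ge\frac{p\sqrt\nu}{1+\sqrt\kappa}.$$

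For this $F$, the descent inequality is an equality. Summing it and using (9) gives
$$\frac{L\eta}2U^2\le pX^2+\rho XU+\frac{\mathbb EF(\mathbf w_N)}{\eta N}.$$
For large $K$, (17) shows that $\mathcal G_N$ is bounded. Hence $\mathbb EF(\mathbf w_N)=\mathbb E\|\mathbf g_N\|^2/(2L)$ is bounded along a subsequence. Along it, $pX/U\ge t_*-o(1)$, where $t_*>0$ solves $t_*^2+\rho t_*=\xi/2$. Therefore
$$\mathcal E_K\ge\frac{t_*^2\nu}{(1+\sqrt\kappa)^2}.$$
Thus $E_*=\liminf_K\mathcal E_K/\nu$ is at least $\max\{2\rho^2/e,t_*^2\}$, and
$$\rho^2+\xi=\rho^2+2\rho t_*+2t_*^2\le\big(e/2+\sqrt{2e}+2\big)E_*<6E_*.\qquad∎$$

## Appendix D: Proof of Proposition 1

Both examples have the form $F_k(w)=\phi_G(w)+z_kw$ with $\sum_kz_k=0$ and $G<|z_k|\le\epsilon$. The transmitted signs are then those of the $z_k$.

*Part (a).* Write $t_k=1-p_k$ and $\rho=1-p$, and order the devices so that $t_1\ge\dots\ge t_K$. Let $P=\{k:t_k>\rho\}$ and
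$$W_P=\sum_{k\in P}(t_k-\rho)=\frac{Kpb}{2\epsilon}.$$
Let $J$ be the longest initial segment of $P$ with $\sum_{k\in J}t_k\le K\rho/2$, and put $W=\sum_{k\in J}(t_k-\rho)$.

We claim that $W\ge W_P/2-1$. This is clear if $J=P$. Otherwise, $J$ and the next device together carry at least half of $\sum_{k\in P}t_k$. Since $(t_k-\rho)/t_k$ is nonincreasing on $P$, they also carry at least half of $W_P$. Removing that device loses at most $1$, which proves the claim.

The hypothesis on $G$ now gives $G<\epsilon W/(Kp)$. We also have $W\le p|J|$ and $|J|\le K/2$. Set $z_k=-\epsilon$ on $J$, and $z_k=z\triangleq\epsilon|J|/(K-|J|)$ elsewhere. Then $G<z\le\epsilon$, and
$$m_n=pg_n+\frac{(\epsilon+z)W}K+\frac{\bar g_n}K\Big(K\rho-2\sum_{k\in J}t_k\Big)\ge\frac{\epsilon W}K-pG>0.$$
The second moments of $\hat g_n$ are bounded. The martingale strong law gives $w_n\to-\infty$, and hence $|g_n|\to G$, almost surely. By (26), the moment condition holds for original SP-FL whenever $\Lambda_n<1$.

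*Part (b).* Take $G=\epsilon/20$. Let $z_k=-\epsilon$ for $K/20$ devices and $z_k=\epsilon/19$ for the others. The mean sign is $0.9$.

First consider the process with $g_n\equiv-G$. In each cycle, the first aggregate equals $-G$. The second has mean $(0.81-0.1)G=0.71G$. By Jensen's inequality, the third has mean at least $(0.81\cdot0.71-0.1)G>0.47G$.

The cycle sums are therefore independent and identically distributed with positive mean, and all aggregates are bounded. Hence the partial sums of $\hat g_n$ are almost surely bounded below. If $w_0$ is sufficiently negative, then $w_n\le-G/L$ for all $n$ with probability at least $1/2$. On this event the process coincides with SP-FL on the stated losses. Thus $\mathcal G_N\ge G^2/2=\epsilon^2/800$. ∎

## Appendix E: Proof of Theorem 4

*Part (a).* Let $X=\|\mathbf g\|_N$ and $U=\|\hat{\mathbf g}\|_N$, and use the splitting from Appendix C. Jensen's inequality and $\frac1K\sum_k\|\mathbf g_{k,n}\|^2\le\|\mathbf g_n\|^2+\epsilon^2$ give
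$$\mathbb E_n\|\mathbf x_n\|^2\le\frac{\|\mathbf g_n\|^2+\epsilon^2+\delta^2}{q_0}.$$
As in Appendix B, all moments are finite by induction. By (26), $U\le\|\mathbf x\|_N+\sqrt\Lambda\,U$. Hence
$$
q_0p_0^2U^2\le X^2+\epsilon^2+\delta^2.\tag{30}
$$

Next, $\bar p_n=1-\rho_n\in[p_0,1]$ and $\|\sum_k\pi_{k,n}\mathbf g_{k,n}-\mathbf g_n\|\le\epsilon$. Moreover,
$$\langle\mathbf g_n,\mathbf s_{k,n}\odot\bar{\mathbf g}_n\rangle=\langle|\mathbf g_{k,n}|,\bar{\mathbf g}_n\rangle+\langle\mathbf g_n-\mathbf g_{k,n},\mathbf s_{k,n}\odot\bar{\mathbf g}_n\rangle\ge-\epsilon\|\mathbf v_n\|.$$
It follows that
$$\langle\mathbf g_n,\mathbf m_n\rangle\ge\bar p_n\big(\|\mathbf g_n\|^2-\epsilon\|\mathbf g_n\|\big)-\epsilon\|\mathbf v_n\|\ge\frac{p_0}2\|\mathbf g_n\|^2-\frac{\epsilon^2}2-\epsilon\|\mathbf v_n\|.$$
Sum the descent inequality, and then apply Young's inequality and the bound on $L\eta$:
$$
\frac{p_0}2X^2\le\frac\Delta{\eta N}+\frac{\epsilon^2}2+\epsilon U+\frac{L\eta}2U^2\le\frac\Delta{\eta N}+\frac{\epsilon^2}2+\frac{2\epsilon^2}{q_0p_0^3}+\frac{q_0p_0^3}4U^2.
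$$
Substituting (30) and rearranging gives (22).

*Part (b).* All devices hold the same gradient, so $|\hat g_n|=A_n|g_n|+B_n|\hat g_{n-1}|$, where
$$A_n=\frac1K\sum_k\frac{C_{k,n}V_{k,n}}{q_k},\qquad B_n=\frac1K\sum_k\frac{C_{k,n}(1-V_{k,n})}{q_k}.$$
These variables are nonnegative. With $p=\frac1K\sum_kp_k$, they satisfy $\mathbb E_nA_n^2\ge p^2$ and $\mathbb E_nB_n^2=\Lambda_n\ge1$. Hence
$$\mathbb E\hat g_n^2\ge\mathbb E\hat g_{n-1}^2+p^2\,\mathbb Eg_n^2.$$
Since $g_{n+1}-g_n=-L\eta\hat g_n$, we also have
$$
\mathbb Eg_n^2+\mathbb Eg_{n+1}^2\ge\tfrac12(L\eta)^2\,\mathbb E\hat g_n^2.\tag{31}
$$
Applying the first inequality twice and then using (31) gives
$$\mathbb E\hat g_{n+1}^2\ge\big(1+\tfrac12(pL\eta)^2\big)\mathbb E\hat g_{n-1}^2.$$
As $\mathbb E\hat g_0^2>0$, this sequence grows exponentially. By (31), so does $\mathcal G_N$. ∎
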